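# Finite-Grid False Discovery Control and Near-Optimal Power in Spatial Multiple Testing under a Known Model

Claude

*Autonomous unpublished manuscript*

## Summary

We study point-wise multiple testing on a continuous spatial domain. The joint law of signal and data is known and can be simulated, error rates are averaged over this law, and a non-empty rejection region must exceed a fixed minimum area. Sun et al. (2015) gave grid procedures that control the false discovery rate (FDR) and false discovery exceedance (FDX) asymptotically, under regularity conditions. We construct procedures that control these rates for every measurable field, every grid and every number $B$ of independent posterior draws. With suitable tuning, their missed discovery rate converges to the infimum over all valid rules; for the FDX this holds at all but countably many tolerance levels. Averaged over the tolerance level, the power lost by the FDX procedure is of order at most $B^{-1/3}+\kappa^{1/2}$ up to logarithms, where $\kappa$ bounds the pixel area and the mean within-pixel variance of the states. For pixel procedures that learn the model by simulation, we prove a worst-case lower bound of the same order on $m$ equal pixels, when $\kappa\ge(\log m)^2/m$ and the minimum area is less than half the domain.

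**Keywords:** Compound decision theory; false discovery exceedance; false discovery rate; minimax rate; posterior simulation; spatial dependency

## 1. Introduction

Suppose that the random field

$$X(s)=\mu(s)+\text{noise}(s),\qquad s\in S,\tag{1.1}$$

is observed at finitely many sites, and that we wish to report the part of $S$ where the random signal $\mu$ lies outside an indifference region. For instance, a monitoring network may be used to map the area in which a pollutant is declining. The error of such a map is its false discovery proportion (FDP), the share of the reported area that is null. One may bound the mean of the FDP, which is the FDR (Benjamini and Hochberg, 1995), or the probability that it exceeds a tolerance, which is the FDX (Perone Pacifico et al., 2004).

Sun, Reich, Cai, Guindani and Schwartzman (2015), abbreviated SRCGS, divide $S$ into $m$ pixels and rank them by posterior null probability. Their Theorem 3 shows that the resulting procedures have FDR and FDX at most $\alpha+o(1)$ as $m\to\infty$. It needs two regularity conditions on $\mu$ and exact posterior probabilities, although in practice these are simulated. It gives neither a rate nor a guarantee of power. Their optimality theorem for point-wise inference concerns the marginal FDR, and their oracle FDX rule borrows the ranking from that problem.

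Optimal FDR control is now well understood for finitely many hypotheses. Following Sun and Cai (2007, 2009), Heller and Rosset (2021) found the optimal FDR rule in the two-group model with dependent statistics. Nie and Wu (2023) determined the limiting optimal performance under independence. For the FDX, Basu et al. (2021) proved that ranking is optimal for independent and for exchangeable Gaussian observations, and showed numerically that this can fail otherwise. For the related problem with zero tolerance, Bolin and Lindgren (2015) and Azzimonti et al. (2021) optimize over parametric families of regions. We know of no earlier procedure proved to approach the optimal FDX power for general random fields.

This article strengthens Theorem 3 of SRCGS in three ways, using new procedures. We retain its known model and its minimum area $c_0>0$, and we use independent posterior draws.

1. The error rates are at most $\alpha$ for every grid and every simulation budget, with no regularity condition (Theorem 1).
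2. With suitable tuning, the power converges to the best possible among all valid rules, including rules that ignore both the grid and the ranking. For the FDX, countably many tolerance levels may be excluded (Theorem 2).
3. The worst-case loss of FDX power, averaged over the tolerance, is determined up to logarithms for simulation-based pixel procedures, in the range described in the Summary (Corollary 1 and Theorem 3).

The main difficulty is that the FDX loss is discontinuous, while nothing is assumed about the law of the FDP near the tolerance. We show that optimality itself supplies the needed regularity: at most tolerance levels, a nearly optimal rule can be chosen that seldom exceeds the tolerance narrowly (Lemma 4). Our procedure exploits this by charging *more* for a narrow exceedance than for a gross one.

Several tools are borrowed. Tightened sample approximations of chance constraints appear in Luedtke and Ahmed (2008), and Lauer (2023) gives dimension-free feasibility bounds through margins. Lemma 2 applies at several scales the sampling argument of Schapire et al. (1998), in the PAC-Bayesian form of Langford et al. (2001) and with the exponential moment used by Catoni (2007); see also Koltchinskii and Panchenko (2002). The exchangeability argument in Lemma 1 resembles conformal risk control (Angelopoulos et al., 2024). Randomizing with the rule that rejects everything features in Nie and Wu (2023). One of our lower-bound constructions is in the spirit of those for boosting (Grønlund et al., 2019).

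Section 2 defines the error measures and Section 3 the oracle benchmarks. Section 4 gives the procedures, their guarantees and an algorithm. Section 5 states the lower bound. All proofs are in Section 6.

## 2. Error Measures on a Continuous Domain

Let $S\subset\mathbb R^d$ be a bounded Borel set of positive volume, and let $\nu$ be Lebesgue measure scaled so that $\nu(S)=1$. The state at $s$ is $\theta(s)=I\{\mu(s)\notin A\}$, where $A$ is the indifference region. We assume only that the field $\theta$ is jointly measurable. Write $X$ for the data vector. A *model* is a joint law of $(\theta,X)$. Since $\theta$ is a random element of $L^1(\nu)$, it has a regular posterior distribution given $X$.

Fix $\alpha,c_0\in(0,1)$. Following SRCGS, we treat a rejected set of area at most $c_0$ as no rejection. Thus a *region* is a Borel set that is empty or has area greater than $c_0$. A *rule* chooses a region $R$ measurably from $X$ and independent randomization. Put

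$$\mathrm{FDP}(R)=\frac1{\nu(R)}\int_R(1-\theta)\,d\nu,\qquad \mathrm{FDP}(\emptyset)=0.$$

The two error rates and the missed discovery rate are

$$\mathrm{FDR}(R)=E\{\mathrm{FDP}(R)\},\quad \mathrm{FDX}_\tau(R)=P\{\mathrm{FDP}(R)>\tau\},\quad \mathrm{MDR}(R)=E\int_{S\setminus R}\theta\,d\nu .$$

Expectations are over $\theta$, $X$ and the randomization. A rule is *valid at* $\tau$ if $\mathrm{FDX}_\tau(R)\le\alpha$. The letter $C$ denotes constants that depend only on $\alpha$ and $c_0$.

## 3. Oracle Benchmarks and the Limits of Ranking

We compare procedures with the infima over all rules,

$$M_{\rm FDR}=\inf\{\mathrm{MDR}(R):\mathrm{FDR}(R)\le\alpha\},\qquad M(\tau)=\inf\{\mathrm{MDR}(R):\mathrm{FDX}_\tau(R)\le\alpha\}.$$

The function $M:[0,\infty)\to[0,1]$ is non-increasing and vanishes for $\tau\ge1$.

Let $T_{OR}(s)=P\{\theta(s)=0\mid X\}$. The oracle FDX rule (3.8) of SRCGS rejects $\{s:T_{OR}(s)<t\}$ for a constant $t$. More generally, call such a rule a *ranking rule* when $t$ may depend on the data and the randomization. The next example shows that these rules cannot in general approach $M(\tau)$. Let $\Pi=E\int_S\theta\,d\nu$.

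**Proposition 1.** *For any $\tau,\eta\in(0,1)$ there is a model with $\Pi>0$ and $M(\tau)\le\eta\Pi$ in which every valid ranking rule has $\mathrm{MDR}\ge(1-\alpha)\Pi$. A valid ranking rule with constant threshold rejects nothing. The same model has these properties at all tolerances near $\tau$.*

The value $(1-\alpha)\Pi$ is attained by ignoring the data and rejecting all of $S$ with probability $\alpha$.

## 4. Finite Procedures and Their Computation

### 4.1. FDR and FDX procedures

Partition $S$ into pixels $S_1,\dots,S_m$ with areas $\nu_i>0$, and let $h=\max_i\nu_i$. A *pixel region* is a region that is a union of pixels.

For a given data set, draw $\theta_1,\dots,\theta_B$ independently from the posterior. Draw independent points $U_{bi}$, uniform on $S_i$, and record

$$Y_{bi}=1-\theta_b(U_{bi}),\qquad b\le B,\ i\le m.$$

We call this array a *panel*. Each draw is needed at only $m$ points. For a pixel region $R$ put

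$$F_b(R)=\frac1{\nu(R)}\sum_{S_i\subset R}\nu_iY_{bi},\qquad \hat p(R)=\frac1B\sum_{b=1}^B\sum_{S_i\subset R}\nu_i(1-Y_{bi}),$$

with $F_b(\emptyset)=0$. Given a loss $\psi:[0,1]\to[0,2]$ with $\psi(0)=0$, let $\hat r(R)=B^{-1}\sum_b\psi\{F_b(R)\}$.

A *list* is a collection of pixel regions, including $\emptyset$, computed from the panel. It is *$\varepsilon$-complete* if for every pixel region $R$ it contains an $R'$ with

$$\max_b|F_b(R')-F_b(R)|\le\varepsilon,\qquad \hat p(R')\ge\hat p(R)-\varepsilon.\tag{4.1}$$

The full list of all pixel regions is $0$-complete.

Both procedures use the following scheme, which depends on $\psi$, an allowance $\Delta$ and an integer $N\ge1$. If $\Delta\ge\alpha$, reject nothing. Otherwise:

1. Set $X_1=X$ and simulate independent data sets $X_2,\dots,X_N$ from the model. Form a panel and a list for each in the same way, with associated $\hat p_k$ and $\hat r_k$.
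2. Choose probability distributions $\pi_1,\dots,\pi_N$ on the respective lists to
$$\text{maximize}\quad\frac1N\sum_k\pi_k(\hat p_k)\qquad\text{subject to}\quad\frac1N\sum_k\pi_k(\hat r_k)\le\alpha-\Delta,\tag{4.2}$$
where $\pi(f)$ is the mean of $f$ under $\pi$. Break ties by a fixed measurable rule, applied after a uniformly random relabelling of the data sets.
3. Reject a region $\hat R$ drawn from $\pi_1$.

The simulated data sets determine how much of the error budget is spent on the observed one.

**Procedure 1 (FDR control).** Use full lists, $\psi(x)=x$ and $\Delta=1/(2c_0\sqrt B)$.

**Procedure 2 (FDX control).** Choose an integer $J\ge2$ and put $\varepsilon=2^{-J}$ and $\sigma=\tau-3\varepsilon$. If $\sigma<0$, reject nothing. Otherwise use any lists, with

$$\psi(x)=I(x>\sigma)\left\{1+\min\left(1,\frac{4\varepsilon}{x-\sigma}\right)\right\},\qquad
\Delta=\frac{4J\log(e/c_0)}{B\varepsilon^2}+\varepsilon+e^{-2c_0\varepsilon^2/h}.$$

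**Theorem 1.** *For every model, every partition and all $B,N\ge1$:*

*(a) Procedure 1 has $\mathrm{FDR}\le\alpha$;*

*(b) Procedure 2 has $\mathrm{FDX}_\tau\le\alpha$, for every $\tau\in(0,1)$ and $J\ge2$.*

### 4.2. Power

Let $\bar\theta_i$ be the average of $\theta$ over $S_i$. We measure the quality of the grid by

$$\kappa_m=\sum_{i=1}^m\nu_iE\{\bar\theta_i(1-\bar\theta_i)\}.$$

For every model, $\kappa_m\to0$ as the largest pixel diameter tends to zero. Indeed, $2\kappa_m$ is the expected $L^1$ distance between $\theta$ and its pixel average. Pixel averaging is an $L^1$ contraction and converges on the dense set of uniformly continuous functions, so the claim follows by bounded convergence. Also, $\kappa_m$ is at most the misclassified area $\int_SP\{\theta(s)\ne\theta^m(s)\}\,d\nu$ in Lemma 2 of SRCGS, where $\theta^m$ is their pixel-wise constant state.

Let $\mathrm{Reg}(\tau)$ be the MDR of a procedure run at tolerance $\tau$, minus $M(\tau)$. It is non-negative for a valid procedure. Our main result is the following.

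**Theorem 2.** *Consider any model.*

*(a) Procedure 1 satisfies*
$$\mathrm{MDR}\le M_{\rm FDR}+C\,(B^{-1/2}+N^{-1/2}+h^{1/2}+\kappa_m).$$

*For Procedure 2, suppose that the lists are $\varepsilon$-complete and that $h\le c_0^2\varepsilon^2/(64J)$. Put*

$$\Gamma=\varepsilon+\frac{\kappa_m}{\varepsilon}+\frac{J}{B\varepsilon^2}+N^{-1/2}.$$

*(b) We have $\int_0^1\mathrm{Reg}(\tau)\,d\tau\le C(\Gamma+\varepsilon J^2)$.*

*(c) If $\tau\ge5\varepsilon$, $M(\tau)>0$ and $|M(t)-M(\tau)|\le L|t-\tau|$ for all $t\ge0$, then*
$$\mathrm{Reg}(\tau)\le C\{\Gamma+L\varepsilon J/M(\tau)\}.$$

*(d) For all $\tau\in(0,1)$ outside a countable set that does not depend on the grid or the tuning, $\mathrm{Reg}(\tau)\to0$ whenever $\Gamma\to0$.*

Since $M$ is bounded and monotone, the Lipschitz condition in (c) holds with some finite $L$ at almost every $\tau$.

**Corollary 1.** *Let $\kappa\ge\max(\kappa_m,h)$, $\rho=B^{-1/3}+\kappa^{1/2}$ and $\ell=\log(1/\rho)$. Run Procedure 2 with $N=B$, $\varepsilon\in[\rho\ell,2\rho\ell)$ and $\varepsilon$-complete lists. If $\rho$ is below a constant depending only on $c_0$, then*

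$$\int_0^1\mathrm{Reg}(\tau)\,d\tau\le C\rho\log^3(1/\rho).$$

This follows from Theorem 2(b), because $J\le\ell/\log2$, $h\le\rho^2$ and $\Gamma\le C\rho\ell$. In particular, $\Gamma\to0$ can be arranged in every model as the grid is refined and $B\to\infty$.

**Remark 1.** Suppose that $A$ is an interval and that $\mu$ is a stationary Gaussian field on $[0,1]^d$ with correlation $1-O(\|s-s'\|^{2\zeta})$. The average and the difference of $\mu(s)$ and $\mu(s')$ are independent. The two states can differ only if the average lies within half the absolute difference of an endpoint of $A$. Hence $P\{\theta(s)\ne\theta(s')\}=O(\|s-s'\|^\zeta)$, and $\kappa_m=O(m^{-\zeta/d})$ on a regular grid. This covers the Matérn models of SRCGS. We do not claim that the resulting rate is sharp within this subclass.

### 4.3. Computational algorithms

With equal pixels, Procedure 1 needs only the regions obtained by sorting the column means of the panel. Among regions of a given size, these maximize $\hat p$ and minimize $\hat r$. It is thus a simulation version of the rule of Heller and Rosset (2021).

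For Procedure 2, the search over $2^m$ regions can be avoided on fine grids.

**Proposition 2.** *Suppose that $h\log(2B+2)\le c_0^2\varepsilon^2/50$, and let $T=100/(c_0\varepsilon)^2$. An $\varepsilon$-complete list with at most $1+(2B+3)^T$ members can be built in $O\{m(B+T)(2B+3)^T\}$ arithmetic operations and evaluations of the exponential function.*

For fixed $B$ and $\varepsilon$ this cost is linear in $m$, and the size of the linear program (4.2) is bounded independently of $m$. The cost is exponential in $\varepsilon^{-2}$, however, and the constants in $\Delta$ are conservative. The result describes what is attainable and is not a tuned numerical method. Theorem 1 remains true for lists produced by any heuristic search.

## 5. A Lower Bound for Exceedance Control

Let $S=[0,1]$ be divided into an even number $m$ of equal intervals. A *simulation procedure* receives $\tau$, the data and $N-1$ further independent data sets. For each data set it also receives $B$ independent posterior draws of the entire field. It returns a pixel region by a measurable, possibly randomized, map that does not otherwise depend on the model. The procedure of Corollary 1 is of this type.

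**Theorem 3.** *Let $c_0<1/2$. There are $c,\rho_0>0$, depending only on $\alpha$, with the following property. Suppose that $\kappa\ge(\log m)^2/m$ and $\rho=B^{-1/3}+\kappa^{1/2}\le\rho_0$, and let $N$ be arbitrary. If a simulation procedure is valid at every $\tau\in(0,1)$ in every model with $\kappa_m\le\kappa$, then in one such model*

$$\int_0^1\mathrm{Reg}(\tau)\,d\tau\ge c\rho .$$

Thus neither exponent in Corollary 1 can be improved. A logarithmic factor separates the two bounds.

## 6. Proofs

We use the inequality of Hoeffding (1963) throughout. If independent variables lie in intervals of lengths $l_i$, their sum exceeds its mean by $\eta$ or more with probability at most $\exp(-2\eta^2/\sum l_i^2)$. The same bound holds for the lower tail.

### 6.1. Proof of Proposition 1

Let $S=[0,1]$ and let $X$ be independent of $\theta$. Choose $0<a<1-c_0$ with $a\le\eta(1-\alpha)(1-\tau)$. Put $S'=[0,a)$, $S''=[a,1]$ and $\tau_2=\tau+\alpha(1-\tau)/2$. Take $\tau_1\in(0,\tau)$ so close to $\tau$ that

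$$\tau_2<\tau_1+\alpha(1-\tau_1),\qquad a\tau_2+(1-a)\tau_1>\tau .$$

View each of $S'$ and $S''$ as a circle. The null set in $S'$ is a uniformly rotated arc covering the fraction $\tau_2$. With probability $1-\alpha$, the null set in $S''$ is a uniformly rotated arc covering the fraction $\tau_1$. Otherwise it is all of $S''$.

Then $T_{OR}$ equals $\tau_2$ on $S'$ and takes the larger value $\tau_1+\alpha(1-\tau_1)$ on $S''$. Its non-empty threshold sets are $S'$ and $S$, and both always have null fraction above $\tau$. A valid ranking rule therefore rejects with probability at most $\alpha$, independently of $\theta$. This gives both claims about ranking rules.

The region $S''$ is valid and has $\mathrm{MDR}\le a\le\eta\Pi$, since $\Pi\ge(1-\alpha)(1-\tau)$. The argument applies to every tolerance strictly between $\tau_1$ and $a\tau_2+(1-a)\tau_1$. ∎

### 6.2. Proof of Theorem 1

Let $e(R)$ be $\mathrm{FDP}(R)$ for Procedure 1 and $I\{\mathrm{FDP}(R)>\tau\}$ for Procedure 2. For a fixed pixel region put $r(R)=E\{e(R)\mid X\}$ and $p(R)=E(\int_R\theta\,d\nu\mid X)$. Maxima over $R$ below are over pixel regions. Since a Bernoulli variance is at most $1/4$,

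$$E\max_R|\hat p(R)-p(R)|\le\sum_i\nu_i\,E\Big|\frac1B\sum_bY_{bi}-E(Y_{1i}\mid X)\Big|\le\frac1{2\sqrt B}.\tag{6.1}$$

The first lemma treats the program (4.2). Its second part will be used for Theorem 2.

**Lemma 1.** *(i) If $E\max_R\{r(R)-\hat r(R)\}\le\Delta$, then $Ee(\hat R)\le\alpha$.*

*(ii) Suppose that the lists are $\varepsilon$-complete for some $\varepsilon\ge0$, and put $\tilde\psi(x)=\sup\{\psi(y):|y-x|\le\varepsilon\}$. Let $R^\circ$ be a rule taking values in the pixel regions, randomized independently of the panel, and let $a=E\tilde\psi\{F_1(R^\circ)\}$. Then*

$$\mathrm{MDR}(\hat R)\le\mathrm{MDR}(R^\circ)+\varepsilon+B^{-1/2}+\frac{(a-\alpha)_++N^{-1/2}+\Delta}{\alpha}.$$

*Proof.* Both parts are trivial if $\Delta\ge\alpha$, so assume $\Delta<\alpha$. The $N$ triples consisting of a data set, its panel and its $\pi_k$ are exchangeable. Given $X$, the true field is independent of everything simulated. Hence

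$$Ee(\hat R)=E\pi_1(r_1)=E\,\frac1N\sum_k\pi_k(r_k)\le(\alpha-\Delta)+\Delta,$$

which is (i). In the same way, $\mathrm{MDR}(\hat R)=\Pi-E\,N^{-1}\sum_k\pi_k(p_k)$.

For (ii), apply $R^\circ$ independently to each data set to obtain $R_k^\circ$. Let $R_k'$ be a listed region that approximates $R_k^\circ$ as in (4.1). Then

$$\hat r_k(R_k')\le a_k:=\frac1B\sum_b\tilde\psi\{F_b(R_k^\circ)\},$$

where $F_b$ is computed from panel $k$. The $a_k$ are independent, lie in $[0,2]$ and have mean $a$. Their average $\hat a$ therefore satisfies $E(\hat a-\alpha)_+\le(a-\alpha)_++N^{-1/2}$.

Put $w=(\alpha-\Delta)/\max(\alpha,\hat a)$, so that $1-w\le\{(\hat a-\alpha)_++\Delta\}/\alpha$. Giving mass $w$ to $R_k'$ and mass $1-w$ to $\emptyset$ is feasible in (4.2). The optimal value is therefore at least

$$\frac1N\sum_k\hat p_k(R_k^\circ)-\varepsilon-(1-w).$$

Take expectations, and use (6.1) together with $E\hat p_k(R_k^\circ)=\Pi-\mathrm{MDR}(R^\circ)$. ∎

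For Procedure 1 and non-empty $R$, we have $r(R)-\hat r(R)=\{\hat p(R)-p(R)\}/\nu(R)$. Thus (6.1) and Lemma 1(i) prove Theorem 1(a). Part (b) follows from Lemma 1(i) and the next lemma.

**Lemma 2.** *For Procedure 2 with $\sigma\ge0$, we have $E\max_R\{r(R)-\hat r(R)\}\le\Delta$.*

*Proof.* Condition on $X$. Write $\mathbb P$ for expectation over a generic row $Y$ of the panel, and $\mathbb P_B$ for the average over the $B$ rows. We bound $r(R)-\hat r(R)$ by a non-negative quantity that does not depend on $R$. The difference is zero for $R=\emptyset$, so fix $R\neq\emptyset$.

Let $F$ be the value of $F_b(R)$ for the row $Y$. Given the field that generated $Y$, this is a weighted mean of independent Bernoulli variables. Its expectation is the FDP of $R$ in that field, and its squared weights sum to at most $h/c_0$. Since $\tau-\varepsilon=\sigma+2\varepsilon$,

$$r(R)\le\mathbb P\,I(F>\sigma+2\varepsilon)+e^{-2c_0\varepsilon^2/h}.\tag{6.2}$$

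For $j=0,\dots,J-1$ put $u_j=2^j\varepsilon$, $w_j=2^{-j}$ and $k_j=J/u_j^2$, which is an integer. For a sequence $\mathbf i=(i_1,\dots,i_{k_0})$ of pixel indices, let $F^{(j)}$ be the mean of $Y_{i_1},\dots,Y_{i_{k_j}}$. Let $f_j(\mathbf i,Y)$ indicate that $j$ is the largest index for which $F^{(j)}>\sigma+u_j$. At most one $f_j$ is non-zero, and $f_j$ depends only on the first $k_j$ entries of $\mathbf i$.

Let $Q_R$ denote expectation when the entries of $\mathbf i$ are drawn independently from the pixels of $R$, with probabilities $\nu_i/\nu(R)$. For fixed $Y$, each of the events $F^{(j)}-F\ge u_j$ and $F^{(j)}-F\le-u_j$ has probability at most $e^{-2J}$. Taking $j=0$ gives

$$I(F>\sigma+2\varepsilon)\le\sum_jQ_Rf_j+e^{-2J}.\tag{6.3}$$

Suppose that none of these $2J$ events occurs and that $f_j=1$. Then $F>\sigma$. Moreover $F-\sigma\le4u_j$: for $j<J-1$ this follows from $F^{(j+1)}\le\sigma+u_{j+1}$, and for $j=J-1$ from $4u_j=2$. Hence $w_j=\varepsilon/u_j\le\min\{1,4\varepsilon/(F-\sigma)\}$, and so

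$$\sum_j(1+w_j)\,Q_Rf_j\le\psi(F)+4Je^{-2J}.\tag{6.4}$$

Now define

$$\Lambda_j=Q_S\exp\big[B\{(1-e^{-w_j})\,\mathbb Pf_j-w_j\,\mathbb P_Bf_j\}\big].$$

This does not depend on $R$. Because $f_j$ is binary, $\mathbb Pe^{-w_jf_j}\le\exp\{-(1-e^{-w_j})\mathbb Pf_j\}$. The rows are independent, so $E(\Lambda_j\mid X)\le1$.

On the first $k_j$ entries, $Q_R$ has density at most $c_0^{-k_j}$ with respect to $Q_S$. Jensen's inequality and $\log\Lambda_j\le\Lambda_j$ give

$$(1-e^{-w_j})\,Q_R\mathbb Pf_j-w_j\,Q_R\mathbb P_Bf_j\le\frac{k_j\log(1/c_0)+\Lambda_j}{B}.$$

Since $1-e^{-w}\ge w/(1+w)$ and $w_j\le1$,

$$Q_R\mathbb Pf_j\le(1+w_j)\,Q_R\mathbb P_Bf_j+\frac{2\{k_j\log(1/c_0)+\Lambda_j\}}{Bw_j}.$$

Summing over $j$ and using (6.2)–(6.4), we obtain

$$r(R)-\hat r(R)\le\sum_j\frac{2\{k_j\log(1/c_0)+\Lambda_j\}}{Bw_j}+(4J+1)e^{-2J}+e^{-2c_0\varepsilon^2/h}.$$

The right side has expectation at most $\Delta$. This follows from $k_j\ge1$, $\sum_jk_j/w_j\le2J/\varepsilon^2$, and $(4J+1)e^{-2J}\le2^{-J}$ for $J\ge2$. ∎

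### 6.3. Proof of Theorem 2

We need two more lemmas. The first moves an arbitrary rule onto the grid.

Let $Y_i=1-\theta(U_i)$ be computed from the true field, with independent uniform points $U_i\in S_i$. Let $F(R)$ be the corresponding version of $F_b(R)$. The pair $(X,Y)$ has the same law as $X$ together with the first row of its panel. Thus $F$ may replace $F_1$ in the definition of $a$ in Lemma 1(ii).

**Lemma 3.** *For every rule $R$ there is a rule $R^\circ$, taking values in the pixel regions, such that*

$$\mathrm{MDR}(R^\circ)\le\mathrm{MDR}(R)+\kappa_m,\qquad E|F(R^\circ)-\mathrm{FDP}(R)|\le\frac{2(\kappa_m+2\sqrt h)}{c_0}.$$

*If $h\le c_0^2\varepsilon^2/(64J)$, where $\varepsilon=2^{-J}$ and $J\ge2$, then also*

$$P\{|F(R^\circ)-\mathrm{FDP}(R)|>\varepsilon\}\le\varepsilon+\frac{8\kappa_m}{c_0\varepsilon}.$$

*Proof.* If $R=\emptyset$, take $R^\circ=\emptyset$. Otherwise put $v_i=\nu(R\cap S_i)/\nu_i$ and draw independent $Z_i\sim\text{Bernoulli}(v_i)$. Start with the pixels having $Z_i=1$. If necessary, add pixels in a fixed order until the area exceeds $c_0$.

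Let $K=\sum_i\nu_i\bar\theta_i(1-\bar\theta_i)$. On $S_i$, the positive and negative parts of $\theta-\bar\theta_i$ each integrate to $\nu_i\bar\theta_i(1-\bar\theta_i)$. Therefore

$$\Big|\int_R\theta\,d\nu-\sum_i\nu_iv_i\bar\theta_i\Big|\le K .$$

Adding pixels cannot increase the MDR, so the first claim follows.

Put

$$D_1=\sum_i\nu_i(Z_i-v_i),\qquad D_2=\sum_i\nu_i\{Z_iY_i-v_i(1-\bar\theta_i)\},\qquad D=|D_1|+|D_2|+K+h .$$

The added pixels have area at most $|D_1|+h$. Hence the numerators of $F(R^\circ)$ and $\mathrm{FDP}(R)$ differ by at most $D$, and so do the denominators. It follows that $|F(R^\circ)-\mathrm{FDP}(R)|\le2D/c_0$.

Given $(\theta,R)$, each of $D_1$ and $D_2$ is a sum of independent centred terms with ranges $\nu_i$, and $\sum_i\nu_i^2\le h$. Thus each has mean absolute value at most $\sqrt h/2$. This gives $ED\le\kappa_m+2\sqrt h$ and the second claim.

For the last claim put $\eta=c_0\varepsilon/8$, so that $h\le\eta^2/J\le\eta$. The inequalities of Hoeffding and Markov give $P(D>4\eta)\le4e^{-2J}+\kappa_m/\eta$. Finally, $4e^{-2J}\le\varepsilon$. ∎

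The next lemma bounds the price of penalizing narrow exceedances. For $t\ge0$ define

$$\Phi_t(R)=E\Big[I\{\mathrm{FDP}(R)>t\}\min\Big\{1,\frac{8\varepsilon}{\mathrm{FDP}(R)-t}\Big\}\Big],$$

$$H(t)=\inf\{\mathrm{MDR}(R)+\Phi_t(R)/\alpha:\ R\text{ is valid at }t\}.$$

**Lemma 4.** *(i) If $M(t)>0$, then*

$$H(t)-M(t)\le\frac{8\varepsilon}{\alpha}\int_{8\varepsilon}^\infty\Big\{1-\frac{M(t+u)}{M(t)}\Big\}\frac{du}{u^2}.$$

*(ii) In every model, $H-M$ is bounded above on $[0,1]$ by a measurable function with integral at most $C\varepsilon J^2$.*

*Proof.* (i) Let $R$ be valid at $t$, and put $b(u)=P\{t<\mathrm{FDP}(R)\le t+u\}$. By Fubini's theorem,

$$\Phi_t(R)=8\varepsilon\int_{8\varepsilon}^\infty b(u)\,u^{-2}\,du .$$

Now $\mathrm{FDX}_{t+u}(R)\le\alpha-b(u)$. Modify $R$ by rejecting all of $S$ on an independent event of probability $b(u)$. The new rule is valid at $t+u$, and its missed discovery rate is $\{1-b(u)\}\mathrm{MDR}(R)$. Therefore

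$$b(u)\le1-\frac{M(t+u)}{\mathrm{MDR}(R)}.$$

Let $\mathrm{MDR}(R)\downarrow M(t)$ and apply dominated convergence.

(ii) Let $t_0=\inf\{t:M(t)\le\varepsilon\}\le1$ and $g=\log(M+\varepsilon)$. We consider three ranges of $t$.

For $t<t_0$ we have $M(t)>\varepsilon$, so

$$1-\frac{M(t+u)}{M(t)}\le2\,\frac{M(t)-M(t+u)}{M(t)+\varepsilon}\le2\{g(t)-g(t+u)\}.$$

The function $g$ is non-increasing, with total variation at most $\log(1+2^J)\le J$. Hence $\int_0^1\{g(t)-g(t+u)\}\,dt\le uJ$. The bound in (i), integrated over $t<t_0$, is therefore at most

$$\frac{8\varepsilon}{\alpha}\int_{8\varepsilon}^\infty\min(1,2uJ)\,\frac{du}{u^2}\le C\varepsilon J^2 .$$

For $t_0\le t<t_0+\varepsilon$, the empty rule gives $H(t)\le1$.

For $t\ge t_0+\varepsilon$, use a single rule $R_1$ that is valid at $t_0+\varepsilon$ and has $\mathrm{MDR}(R_1)\le2\varepsilon$. It gives $H(t)\le2\varepsilon+\Phi_t(R_1)/\alpha$, and

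$$\int_0^1\Phi_t(R_1)\,dt\le\int_0^1\min(1,8\varepsilon/z)\,dz\le8\varepsilon(1+J).\qquad∎$$

**Proof of Theorem 2.** (a) Take any rule with $\mathrm{FDR}(R)\le\alpha$, and let $R^\circ$ be given by Lemma 3. Apply Lemma 1(ii) with $\varepsilon=0$ and $a\le\alpha+2(\kappa_m+2\sqrt h)/c_0$. Then take the infimum over $R$.

For the other parts, let $\tau\ge5\varepsilon$ and $t=\tau-5\varepsilon=\sigma-2\varepsilon$. If $|y-x|\le2\varepsilon$, then

$$\psi(y)\le I(x>t)\Big\{1+\min\Big(1,\frac{8\varepsilon}{x-t}\Big)\Big\}.\tag{6.5}$$

Indeed, $y>\sigma$ forces $x>t$. If $0<x-t\le8\varepsilon$, the right side is $2$. If $x-t>8\varepsilon$, then $y-\sigma\ge x-t-4\varepsilon\ge(x-t)/2$.

Let $R$ be valid at $t$, and take $R^\circ$ from Lemma 3. By (6.5) and $\tilde\psi\le2$,

$$a\le\alpha+\Phi_t(R)+2\varepsilon+\frac{16\kappa_m}{c_0\varepsilon}.$$

The condition on $h$ gives $\Delta\le C\Gamma$. Also $B^{-1/2}\le\varepsilon+1/(B\varepsilon)\le\Gamma$. Applying Lemma 1(ii) and taking the infimum over $R$, we obtain

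$$\mathrm{Reg}(\tau)\le H(\tau-5\varepsilon)-M(\tau)+C\Gamma.\tag{6.6}$$

(b) The range $\tau<5\varepsilon$ contributes at most $5\varepsilon$ to the integral. Over the remaining range, $M(\tau-5\varepsilon)-M(\tau)$ integrates to at most $5\varepsilon$, by monotonicity. Combine this with (6.6) and Lemma 4(ii).

(c) We have $M(t)-M(\tau)\le5L\varepsilon$. For $u\ge8\varepsilon$ we have $t<\tau<t+u$, so

$$1-\frac{M(t+u)}{M(t)}\le\min\Big\{1,\frac{Lu}{M(\tau)}\Big\}.$$

Lemma 4(i) gives $H(t)-M(t)\le(8\varepsilon/\alpha)\{1+LJ/M(\tau)\}$. Now apply (6.6).

(d) For each rational $z\in[0,1]$ and each integer $k\ge1$, fix a rule $R_{z,k}$ that is valid at $z$ and has MDR at most $M(z)+1/k$. Exclude the discontinuities of $M$ and the atoms of the laws of all the variables $\mathrm{FDP}(R_{z,k})$. These form a countable set.

Let $\tau$ lie outside this set and let $z<\tau$. Since $\varepsilon\le\Gamma\to0$, the rule $R_{z,k}$ is eventually valid at $\tau-5\varepsilon$. By bounded convergence, $\Phi_{\tau-5\varepsilon}(R_{z,k})\to0$. Thus (6.6) gives

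$$\limsup\mathrm{Reg}(\tau)\le M(z)-M(\tau)+1/k .$$

Let $k\to\infty$ and $z\uparrow\tau$. ∎

### 6.4. Proof of Proposition 2

We combine the boosting-type approximation of Trevisan et al. (2009) with the deterministic rounding of Raghavan (1988). Put $\eta=c_0\varepsilon/10$, so that $T=\eta^{-2}$, $h\log(2B+2)\le2\eta^2$ and $h\le\eta$. Use the inner product $\langle v,g\rangle=\sum_i\nu_iv_ig_i$. Let $\mathcal G$ consist of the rows of the panel, the vector of ones, and their negatives.

Let $z$ be the indicator vector of a non-empty pixel region $R$, and start from $v=0$. While some $g\in\mathcal G$ has $\langle z-v,g\rangle>\eta$, replace $v$ by $v+\eta g$, truncated coordinate-wise to $[0,1]$. Each step lowers $\|z-v\|^2$ by more than $\eta^2$, so there are at most $T$ steps. At the end, $|\langle z-v,g\rangle|\le\eta$ for all $g\in\mathcal G$.

The final $v$ is determined by the sequence of vectors $g$ used. Enumerating all sequences of length at most $T$ therefore gives at most $(2B+3)^T$ vectors, among which there is a suitable one for every $R$.

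Round each enumerated $v$ by choosing $z_1',z_2',\ldots\in\{0,1\}$ in turn to minimize

$$\sum_{g\in\mathcal G}\exp\Big\{\lambda\sum_{l\le i}\nu_l(z_l'-v_l)g_l\Big\}.$$

By Hoeffding's lemma, a Bernoulli$(v_i)$ choice at step $i$ would multiply this sum by at most $e^{\lambda^2\nu_i^2/8}$ in expectation. The minimizing choice does at least as well. With $\lambda^2=8\log(2B+2)/h$, we get

$$\max_{g\in\mathcal G}\langle z'-v,g\rangle\le\frac{\log(2B+2)}{\lambda}+\frac{\lambda h}{8}\le\eta .$$

If necessary, add pixels to $z'$ until its area exceeds $c_0$. The list consists of the resulting regions and $\emptyset$. Each region costs $O\{m(B+T)\}$ operations.

Consider the listed region $R'$ that corresponds to $R$. We have $|\langle z'-z,g\rangle|\le2\eta$ on $\mathcal G$, and the added area is at most $2\eta+h\le3\eta$. The numerator and denominator of every $F_b$ therefore change by at most $5\eta$. Hence $|F_b(R')-F_b(R)|\le10\eta/c_0=\varepsilon$. Adding pixels does not decrease $\hat p$, so $\hat p(R')\ge\hat p(R)-4\eta$. ∎

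### 6.5. Proof of Theorem 3

Put

$$a=\Big(\frac{1-\alpha}{2304}\Big)^{1/3},\qquad \gamma=a\max(B^{-1/3},\kappa^{1/2}),\qquad q=2\gamma,\qquad \eta=\Big(\frac{\log m}{m}\Big)^{1/2}.$$

We consider $\tau\in[1/16,1/8]$. All $o(\cdot)$ terms refer to $\rho\to0$ and are uniform in $\tau$. The assumption on $\kappa$ forces $m\to\infty$ and $\eta=o(\gamma)$. We may assume that $\gamma\le1/16$.

**The models.** The half $G=[0,1/2)$ is always non-null. Let $W=S\setminus G$. Independently of $X$, the field is in an *ordinary* regime with probability $1-q$ and in a *rare* regime otherwise. In the ordinary regime, the pixels of $W$ are independent, each being wholly null with probability $1/2-\gamma$ and wholly non-null otherwise. The rare regime depends on which term of $\rho$ is larger.

*Case I: $B^{-1/3}\ge\kappa^{1/2}$.* Let $n$ be the largest odd integer not exceeding $1/(8\gamma^2)$. Let $X$ be uniform on $\{1,\dots,n'\}$, where $n'\ge N/\gamma$. Take an array of bits $\omega_{xji}$, indexed by $x\le n'$, $j\le n$ and the pixels $i$ of $W$. We call $\omega_{xj\cdot}$ a pattern. In the rare regime, draw $j$ uniformly and make pixel $i$ null exactly when $\omega_{Xji}=1$. Each $\omega$ defines a model with $\kappa_m=0$. We average over these models by taking the bits to be independent and fair.

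*Case II: $B^{-1/3}<\kappa^{1/2}$.* There is a single model, with $X$ constant. In the rare regime, generate an ordinary field and then make the leftmost fraction $\beta=\gamma/(1/2+\gamma)$ of every pixel of $W$ null. Here $\kappa_m\le q\beta/2\le2\gamma^2\le\kappa$.

In both cases, after averaging over models, the null fractions of the pixels of $W$ in the rare regime are independent with mean $1/2$. The overall mean non-null fraction of such a pixel is

$$\bar p=(1-q)(1/2+\gamma)+q/2\in[1/2,\,1/2+\gamma].$$

Define $y_0=\tau/(1-2\tau)$ and $y_1=\tau/(1-2\tau-2\gamma)$. Then $y_0\le1/6$, $y_1\le1/5$ and

$$\gamma/8\le y_1-y_0\le8\gamma/15\le q(1/2-y_0).\tag{6.7}$$

**A lower bound for the procedure.** First consider a fixed pixel region $R$, and put $y=\nu(R\cap W)$. Suppose that the null fractions in $W$ are independent with mean $u\in\{1/2,1/2-\gamma\}$, and that $y>\tau/\{2(u-\tau)\}+4\eta$. Since $u-\tau>1/4$, the expected null area of $R$ satisfies

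$$uy>\tau(1/2+y)+\eta\ge\tau\nu(R)+\eta .$$

By Hoeffding's inequality, $\mathrm{FDP}(R)>\tau$ with probability at least $1-e^{-4m\eta^2}=1-m^{-4}$.

Let $\mathcal F$ be generated by the inputs and randomization of the procedure. In Case I, also reveal every pattern used in a simulated draw, together with its label $(x,j)$. Let $\varphi$ be the fraction of the $n$ patterns at $x=X$ that are revealed. A simulated data set equals $X$ with probability $1/n'$, so

$$E\varphi\le Bq/n+N/n'.\tag{6.8}$$

Given $\mathcal F$, the unrevealed patterns are still independent and fair. The regime and pattern index of the true field are independent of $\mathcal F$ and $\omega$. In Case II, put $\varphi=0$.

Now let $y$ be the area that the procedure rejects in $W$, and let $r=P(\mathrm{FDP}>\tau\mid\mathcal F)$. The calculation for a fixed region gives two implications:

- if $y>y_0+4\eta$, then $r\ge q(1-\varphi)-m^{-4}$;
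- if $y>y_1+4\eta$, then $r\ge1-q\varphi-m^{-4}$.

Together with (6.7) and $y\le1/2$, these show that in all cases

$$y\le y_0+4\eta+(1/2-y_0)(r+q\varphi+m^{-4}).$$

Validity gives $Er\le\alpha$. Given $\mathcal F$, every pixel of $W$ has expected non-null fraction at least $\bar p-q\varphi$. The MDR of the procedure, averaged over models, is therefore at least

$$E\{(1/2-y)(\bar p-q\varphi)\}\ge(1-\alpha)\,\bar p\,(1/2-y_0)-2qE\varphi-o(\gamma).\tag{6.9}$$

**An upper bound for the oracle.** Let $l=\lfloor2m(y_1-4\eta)\rfloor\le m/2$ and $y'=l/(2m)$. Define $R^*$ as the union of $G$ with part of the first $l$ pixels of $W$. In Case I, take those pixels $i$ for which a majority of the bits $\omega_{X1i},\dots,\omega_{Xni}$ are zero. In Case II, take the right half of each pixel.

In Case I, a pixel is selected with probability $1/2$. Given its selection, any specified one of its bits equals one with probability

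$$\frac12-\binom{n-1}{(n-1)/2}2^{-n}\le\frac12-\frac1{\sqrt{8n}}\le\frac12-\gamma .$$

Here we used $\binom{2k}{k}4^{-k}\ge1/(2\sqrt k)$. In Case II, the right halves avoid the additional null set, because $\beta<1/2$.

So in both cases and both regimes, after averaging over models, each of the $l$ pixels contributes expected area $1/(2m)$ to $R^*$. It contributes expected null area at most $(1/2-\gamma)/(2m)$.

Let $V$ be the null area of $R^*$. Given the regime, the contributions of these pixels to $V-\tau\nu(R^*)$ are independent, with ranges at most $1/m$. The conditional mean of $V-\tau\nu(R^*)$ is at most

$$y'(1/2-\gamma-\tau)-\tau/2\le-\eta .$$

Hence the average of $\mathrm{FDX}_\tau(R^*)$ over models is at most $m^{-4}$. The expected non-null area of $R^*\cap W$ is at least $(1/2+\gamma)y'\ge\bar py'$. So the average of $\mathrm{MDR}(R^*)$ is at most $\bar p(1/2-y')$.

In any one model, write $\delta=\mathrm{FDX}_\tau(R^*)$. Then

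$$M(\tau)\le(1-\alpha)\,\mathrm{MDR}(R^*)+\delta/\alpha .$$

This is trivial if $\delta>\alpha$. Otherwise it follows by replacing $R^*$ with $S$ on an independent event of probability $\alpha-\delta$. The average of $M(\tau)$ over models is therefore at most

$$(1-\alpha)\,\bar p\,(1/2-y_1)+o(\gamma).\tag{6.10}$$

**Conclusion.** By (6.7), (6.9) and (6.10), the average of $\mathrm{Reg}(\tau)$ is at least

$$(1-\alpha)\gamma/16-2qE\varphi-o(\gamma).$$

In Case II, $\varphi=0$. In Case I, $B\gamma^3=a^3$, and $n\ge1/(9\gamma^2)$ for small $\rho$. Then (6.8) gives

$$2qE\varphi\le72a^3\gamma+4\gamma^2=(1-\alpha)\gamma/32+o(\gamma).$$

For small $\rho$, the average regret is thus at least $(1-\alpha)\gamma/64$ throughout $[1/16,1/8]$. At all other tolerances the regret is non-negative, by validity. Integrate over $\tau$, choose a model whose integral is at least the average, and use $\gamma\ge a\rho/2$. ∎
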